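# A Short Convergence Proof for the Multilevel Monte Carlo Gradient Projection Method with Vanishing Increments

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the convergence theorem of Ye and Luo for a multilevel Monte Carlo (MLMC) gradient projection algorithm in stochastic optimal control. As in their analysis, the gradient is Lipschitz continuous and strongly monotone about the optimal control, the estimator meets its adaptive tolerance, the meshes approximate the optimal control, and the increments vanish in mean square. The step sizes need only be bounded away from zero. Mean square convergence then follows from the variational inequality of one projection step, without discrete optimal controls or an error recursion. Two examples clarify the role of the mesh condition.

**Keywords:** gradient projection; multilevel Monte Carlo; stochastic optimal control; variational inequality

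## 1. Introduction

Stochastic optimal control problems rarely have explicit solutions, and gradient projection is a standard way to approximate them. The gradient contains an expectation. In [1], it is computed by Monte Carlo sampling. In [2], it is obtained from backward stochastic differential equations, and convergence is proved under a contraction condition. The MLMC method [3] lowers the sampling cost and was applied to optimization with random coefficients in [4].

Ye and Luo [5] combined gradient projection with an MLMC estimator whose tolerance and finest mesh change during the iteration. Their main result [5] (Theorem 6) states that the iterates converge in mean square if their increments tend to zero. The proof introduces an optimal control on each mesh, compares projections onto different admissible sets, derives a contraction estimate, and invokes [2] (Theorem 3.1) for the convergence of the discrete optimal controls.

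For related analyses, see [6–8]. In particular, [8] (Theorem 3.1) obtains a linear rate by a short contraction argument, without assuming that the increments vanish. It uses a fixed admissible set, a small step size and a tolerance tied to the exact projected gradient, so it does not contain the theorem of [5].

In this note, we prove the theorem of [5] by testing one projection step with the best discrete approximation of the optimal control. No discrete optimal control, convergence of projections or contraction estimate is needed. The ideas behind this are classical. The test point is that of Falk's error estimate [9], which is combined with a Strang-type perturbation argument in [10]. Bounding the error by a projection residual goes back to Pang [11], and such bounds were used to prove convergence by Luo and Tseng [12]. Our contribution is to apply these ideas to this algorithm. The proof uses no result from the cited papers.

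Section 2 states the control problem, and Section 3 recalls the two numerical methods. Section 4 contains the algorithm, the theorem and its proof. Section 5 gives two examples, and Section 6 concludes.

## 2. Stochastic Optimal Control Problem

Let $U=L^2(0,T)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. For a $U$-valued random variable $v$, write
$$\|v\|_\Omega=\|v\|_{L^2(\Omega,L^2[0,T])}=\big(E\|v\|^2\big)^{1/2}.$$
Let $K\subset U$ be a nonempty closed convex set of deterministic controls. The problem is
$$\min_{u\in K}J(u)=\int_0^T\big(E[h(y)]+j(u)\big)\,dt,\qquad dy=f(t,y,u)\,dt+g(t,y)\,dW_t,\quad y(0)=y_0. \tag{1}$$
As in [5], we take $J$ to have a Gâteaux gradient $J'(u)\in U$ and a minimizer $u^*\in K$. Differentiating $J(u^*+\theta(v-u^*))$ at $\theta=0^+$ gives
$$(J'(u^*),v-u^*)\ge 0\qquad\forall v\in K. \tag{2}$$

## 3. Review of the Projection Step and the MLMC Estimator

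### 3.1. Gradient Projection Step

Let $U_N$ be the space of piecewise constant functions on the uniform partition of $[0,T]$ into $N$ intervals, and let $K_N=K\cap U_N$. Only meshes with $K_N\neq\emptyset$ are used. Let $b(u,v)=(\mathbf bu,v)$ be a bounded, symmetric, coercive bilinear form. The proof in [5] treats the case in which $\mathbf b$ is the identity.

Given a mesh index $N(i)$, a step size $\rho_i>0$ and an approximate gradient $G_i$, the update is
$$\begin{cases}b(u^{(i-1/2)},v)=b(u^{(i-1)},v)-\rho_i(G_i,v)&\forall v\in K_{N(i)},\\ u^{(i)}=\mathbf P^b_{K_{N(i)}}\big(u^{(i-1/2)}\big),\end{cases} \tag{3}$$
where $\mathbf P^b$ denotes the nearest-point projection for $b$. This projection satisfies $b(u^{(i)}-u^{(i-1/2)},u^{(i)}-w)\le0$ for $w\in K_{N(i)}$. Writing $d_i=u^{(i)}-u^{(i-1)}$ and using the first line of (3) with $v=u^{(i)}$ and $v=w$, we obtain
$$\big(G_i+\rho_i^{-1}\mathbf b\,d_i,\;u^{(i)}-w\big)\le0\qquad\forall w\in K_{N(i)}. \tag{4}$$

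### 3.2. MLMC Estimator

In [5], the gradient is written as $J'(u)=E[A]+j'(u)$, where $A=pf'_u(t,y,u)$ and $p$ is the adjoint state. Let $A_l$ approximate $A$ on $\mathbb M^l$ intervals, where $\mathbb M\ge2$ is an integer, and put $A_{-1}=0$. The estimator $Y$ is the sum over $l=0,\dots,L$ of independent sample means of $\Delta_l=A_l-A_{l-1}$, with $M_l$ samples on level $l$. For fixed $u$, $L$ and $M_l$, independence gives
$$E\|Y-E[A]\|^2=\|E[A_L-A]\|^2+\sum_{l=0}^LM_l^{-1}E\|\Delta_l-E[\Delta_l]\|^2.$$
Thus any positive tolerance can be met if the bias tends to zero and the variances are finite.

At step $i$, set $G_i=Y+j'(u^{(i-1)})$ and $N(i)=\mathbb M^{L_i}$. The algorithm prescribes that the finest level $L_i$ and the sample numbers be chosen to meet the current tolerance $\epsilon^{(i)}$. We need this requirement only in the averaged form
$$\|G_i-J'(u^{(i-1)})\|_\Omega\le\kappa\,\|\epsilon^{(i)}\|_{L^2(\Omega)}, \tag{5}$$
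with $\kappa$ independent of $i$. A tolerance imposed pointwise in time, as in [5] (Equation (28)), gives $\kappa=\sqrt T$.

## 4. Gradient Projection with MLMC Gradients

### 4.1. The Algorithm

The theorem of [5] concerns an infinite sequence of iterates, with the stopping threshold $\tau$ sent to zero. We therefore state their algorithm with $\tau=0$ and no stopping test.

---

**Algorithm 1:** MLMC gradient projection, after [5]

1. Choose $u^{(0)}$, $\epsilon^{(1)}>0$ and $\eta\in(0,1)$. Repeat lines 2–4 for $i=1,2,\dots$
2. Compute $N(i)$ and $G_i$ by MLMC so that (5) holds.
3. Compute $u^{(i)}$ from (3).
4. If $\eta^2\|d_i\|<\epsilon^{(i)}<\eta\|d_i\|$, set $\epsilon^{(i+1)}=\epsilon^{(i)}$. Otherwise, set $\epsilon^{(i+1)}=\eta\|d_i\|$.

---

Line 2: The indices $N(i)$ may be random and need not increase monotonically.

Line 4: Both branches give $\epsilon^{(i+1)}\le\eta\|d_i\|$. Hence (5) implies
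$$\|G_i-J'(u^{(i-1)})\|_\Omega\le\kappa\eta\,\|d_{i-1}\|_\Omega,\qquad i\ge2. \tag{6}$$

### 4.2. Convergence Analysis

We use two hypotheses.

**Hypothesis 1 (H1).** *There are constants $c,C>0$ such that, for all $v\in K$,*
$$\|J'(v)-J'(u^*)\|\le C\|v-u^*\|,\qquad (J'(v)-J'(u^*),v-u^*)\ge c\|v-u^*\|^2.$$

**Hypothesis 2 (H2).** *$E\big[\operatorname{dist}(u^*,K_{N(i)})^2\big]\to0$ as $i\to\infty$.*

H1 consists of conditions (8) and (9) of [5]. H2 is not listed in the statement of their theorem, but the last step of their proof takes $N(i)\to\infty$ and the sets $K_N$ to become dense in $K$. This implies H2, even if $N(i)\to\infty$ only in probability. Indeed, over the nonempty $K_N$, the numbers $\operatorname{dist}(u^*,K_N)$ tend to zero and are therefore bounded, so bounded convergence applies.

Moreover, H2 is necessary for convergence, because $\operatorname{dist}(u^*,K_{N(i)})\le\|u^*-u^{(i)}\|$. Stating it therefore loses no generality. Section 5.2 shows that it cannot be omitted for general $K$.

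**Theorem 1.** *Let H1–H2 hold, and suppose that the iterates of Algorithm 1 satisfy*
$$\|u^{(i)}-u^{(i-1)}\|_\Omega\to0. \tag{7}$$
*If $\rho_i\ge\rho$ for a constant $\rho>0$, then*
$$\|u^*-u^{(i)}\|_\Omega\to0.$$
*In particular, this holds under the step size condition of [5] (Theorem 6),*
$$0<1-2c\rho_i+\bar C\rho_i^2\le\delta^2/4,\qquad \bar C>0,\quad\delta\in(0,1). \tag{8}$$

**Proof.** Condition (8) gives $2c\rho_i>3/4$, so it suffices to prove the first assertion. For $i\ge2$, let $w_i$ be the point of $K_{N(i)}$ nearest to $u^*$, and put
$$e_i=u^{(i-1)}-u^*,\qquad r_i=G_i-J'(u^{(i-1)})+\rho_i^{-1}\mathbf b\,d_i,\qquad s_i=d_i+u^*-w_i.$$
By (6), (7) and $\rho_i\ge\rho$, we have $\|r_i\|_\Omega\to0$. By (7) and H2, we have $\|s_i\|_\Omega\to0$.

With $w=w_i$, inequality (4) reads
$$\big(J'(u^{(i-1)})+r_i,\;e_i+s_i\big)\le0. \tag{9}$$
Since $u^{(i-1)}\in K$, H1 and (2) give the first inequality below. The second follows from (9), the Cauchy–Schwarz inequality and the Lipschitz bound in H1:
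$$c\|e_i\|^2\le\big(J'(u^{(i-1)}),e_i\big)\le\|r_i\|\big(\|e_i\|+\|s_i\|\big)+\big(\|J'(u^*)\|+C\|e_i\|\big)\|s_i\|.$$
Use $a\|e_i\|\le\frac c2\|e_i\|^2+\frac{a^2}{2c}$ with $a=\|r_i\|+C\|s_i\|$, move the term in $\|e_i\|^2$ to the left, and then take expectations. This gives
$$c^2\|e_i\|_\Omega^2\le\big(\|r_i\|_\Omega+C\|s_i\|_\Omega\big)^2+2c\big(\|r_i\|_\Omega+\|J'(u^*)\|\big)\|s_i\|_\Omega. \tag{10}$$
The right-hand side tends to zero. $\square$

**Remark 1.** In [5] (Equation (72)), the accuracy of the estimator is also expressed as $\|G_i-J'(u^{(i-1)})\|_\Omega\le C'\|d_i\|_\Omega$. The proof is unchanged if this replaces (6). The variant of line 4 in [5] that resets the tolerance to $\max\{\tau,\eta\|d_i\|\}$ adds $\kappa\tau$ to the right-hand side of (6). Under the same hypotheses, (10) then gives
$$\limsup_{i\to\infty}\|u^*-u^{(i)}\|_\Omega\le\kappa\tau/c,$$
which vanishes as $\tau\to0$.

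**Remark 2.** The steps $\rho_i=(i+i_0)^{-1/2}$ proposed for computation in [5] violate (8) for large $i$. Our proof covers them if (7) is strengthened to $\|d_i\|_\Omega=o(\rho_i)$, since the lower bound on $\rho_i$ was used only to make $\rho_i^{-1}d_i$ tend to zero.

## 5. Examples

The following examples concern H2. Neither is needed for the proof of Theorem 1.

### 5.1. Example 1

Let $K=\{u\in U:\alpha\le u\le\beta\text{ a.e.}\}$ with constant, possibly infinite, bounds. Both admissible sets in the experiments of [5] have this form. Suppose that $G_i\in U_{N(i)}$, as stated in [5] (Equation (70)). Then Theorem 1 holds without assuming H2.

To see this, let $\Pi_N$ be the orthogonal projection onto $U_N$, which averages over each interval. Then $w=\Pi_{N(i)}u^*$ lies in $K_{N(i)}$, and $u^{(i)}-w=\Pi_{N(i)}(u^{(i)}-u^*)$. Since $\Pi_{N(i)}$ is self-adjoint and fixes $G_i$, inequality (4) becomes (9) with
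$$r_i=G_i-J'(u^{(i-1)})+\rho_i^{-1}\Pi_{N(i)}\mathbf b\,d_i,\qquad s_i=d_i.$$
Both tend to zero in mean square, so (10) gives convergence.

### 5.2. Example 2

For general $K$, an accurate gradient does not force the mesh to be refined. Take $T=1$, $h=0$, $j(u)=u^2/2$ and
$$K=\{u\in U:u(t)\ge t\text{ a.e. on }(0,\tfrac12)\}.$$
Then $J'(u)=u$, H1 holds with $c=C=1$, and $u^*=t\chi_{(0,1/2)}$. The sets $K_N$ with even $N$ become dense in $K$, because $\Pi_Nv+1/N\in K_N$ for $v\in K$.

The adjoint state vanishes, so the estimator is exact and (5) permits $N(i)=\mathbb M=2$ throughout. Let $\mathbf b$ be the identity, $u^{(0)}=1/2$ and $\rho_i=3/5$. Then (8) holds with $\bar C=1$ and $\delta^2=9/10$, and (3) gives
$$u^{(i)}=\tfrac12\chi_{(0,1/2)}+\tfrac12\big(\tfrac25\big)^i\chi_{(1/2,1)}.$$
The increments are nonzero and tend to zero, but
$$\|u^*-u^{(i)}\|^2\ge\int_0^{1/2}\big(\tfrac12-t\big)^2\,dt=\tfrac1{24}.$$
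The mesh refinement used in the proof in [5] must therefore be read as an assumption.

## 6. Conclusions

The convergence theorem of Ye and Luo follows from one test of the projection inequality. The proof uses H1, the mesh condition H2, the prescribed gradient accuracy and a positive lower bound on the step sizes. It needs no assumption on discrete optimal controls and no upper bound on the step sizes. As in [5], the vanishing of the increments remains a hypothesis. Since the estimator enters only through (5), the proof also applies to other sampling methods that meet this tolerance.
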